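\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{A Nyquist Criterion for Regret:\\ Optimal Rates Beyond Alternation in Online Learning and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
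Standard regret charges each decision for the next loss. Alternating regret splits the charge evenly between the last loss and the next one, which lowers the minimax regret for $d$ experts from $\sqrt{T\log d}$ to $\log d$ [Tao and Zheng 2026; Zhang 2026]. We determine the optimal growth in $T$ for \emph{every} time-invariant rule that charges decisions for past and future losses with exponentially decaying weights.

The answer depends only on the winding number of the generating function of the weights and on the orders of its zeros on the unit circle. These data give an explicit exponent $\alpha$. The minimax regret is $\Theta(T^{\alpha}\log^{1-\alpha}d)$ if $\alpha>0$, and $O(\log d)$ if $\alpha=0$. The exponents that occur are $0$, $1/2$, and exactly the rationals between them with odd denominator. Alternation is the case of one simple zero.

We then determine whether the guarantee of alternation extends to more than two players. In general-sum polymatrix games with $n$ players, a suitable schedule lets each player secure regret $O(\log^2 n\log d)$ against arbitrary opponents. This gives convergence to coarse correlated equilibria at rate $O(\log^2n\log d/T)$. In general games with at least three players, under every schedule, all players but at most one can be forced to have regret $\Omega(\sqrt T)$.
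\end{abstract}

\tableofcontents

\section{Introduction}

We study prediction with $d\ge2$ experts. An adversary reveals loss vectors $c_1,\dots,c_T\in[-1,1]^d$ one at a time, and we put $c_t=0$ for $t\notin[T]$. We index each decision by the last loss it has seen. Thus, for $s\in\Z$, the learner chooses $x_s$ in the simplex $\Delta_d$ as a function of $(c_t)_{t\le s}$.

\paragraph{Standard and alternating regret.}
Standard regret compares $\sum_t\ip{c_t}{x_{t-1}}$ with the loss of the best expert. Its minimax value is $\Theta(\sqrt{T\log d})$~\cite{CL}. When two players take turns, each strategy of one player meets two consecutive strategies of the other, and the relevant cost becomes $\sum_t\ip{c_t}{(x_{t-1}+x_t)/2}$. Up to a factor of two and a boundary term, the resulting notion is the \emph{alternating regret} of~\cite{WTP,Cev}. It controls the rate at which alternating play approaches equilibrium~\cite{Hait}. After bounds of order $T^{1/3}$~\cite{Cev,Hait}, Tao and Zheng~\cite{TZ} and, concurrently, Zhang~\cite{Zhang} proved that its minimax value is $\Theta(\log d)$.

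So a small change in the accounting removes all dependence on the horizon, even against an adversary. The known proofs are tailored to the weights $(1/2,1/2)$ and to two players. They leave open which property of these weights matters and where else it is present.

\paragraph{Filtered regret.}
A \emph{filter} is a real sequence $(h_k)_{k\in\Z}$ that decays exponentially as $|k|\to\infty$. We identify it with $h(z)=\sum_kh_kz^k$, which is analytic near the unit circle. For a filter with $h(1)=1$, define
\[
\Reg_h^T:=\sum_{t=1}^T\sum_{k\in\Z}h_k\ip{c_t}{x_{t-k}}-\min_{i\in[d]}\sum_{t=1}^Tc_{t,i}.
\tag{filtered regret}
\]
The coefficients may have either sign. Positive powers of $z$ charge a decision for losses it has not seen. Standard regret is $h=z$, delayed feedback is $h=z^k$, and alternating regret is $h=(1+z)/2$. If decisions take effect through a stable linear system $p(z)$ and the learner sees $w$ losses ahead, then $h=z^{-w}p$. Let $\mathcal R_h(T,d)$ be the minimax value of $\Reg_h^T$. Our question is:
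\begin{center}
\emph{how does the minimax regret depend on the filter?}
\end{center}

\subsection{Our results}

\subsubsection{Optimal regret for every filter}

Like the Nyquist stability test, the answer involves a winding number. Let $\nu$ be the number of times $h(z)$ winds around $0$ as $z$ runs counterclockwise along a circle of radius slightly less than $1$. Let $\zeta$ range over the zeros of $h$ on the unit circle, and let $m_\zeta$ be the order of $\zeta$.

\begin{definition}[Exponent of a filter]\label{def:exponent}
For each zero $\zeta$ and each integer $r$ with $1\le r\le m_\zeta/2$, write down $\alpha(m_\zeta,r)$, where
\[
\alpha(m,r):=\frac{m-2r+1}{2m-2r+1}\in(0,\tfrac12).
\]
Sort this list, with repetitions, as $\alpha_0\ge\alpha_1\ge\cdots$, and continue it with zeros. Set $\alpha(h):=1/2$ if $\nu>0$, and $\alpha(h):=\alpha_{-\nu}$ if $\nu\le0$.
\end{definition}

\begin{theorem}[Classification]\label{thm:main}
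Let $h$ be a filter with $h(1)=1$, and let $\alpha=\alpha(h)$. The following hold with constants that depend only on $h$.
\begin{enumerate}
\item If $\alpha=0$, then $\mathcal R_h(T,d)=O(\log d)$, by an algorithm that does not know $T$.
\item If $\alpha>0$, then $\mathcal R_h(T,d)=\Theta(T^\alpha\log^{1-\alpha}d)$ for all $T\ge C\log d$.
\end{enumerate}
The algorithms are deterministic. The lower bound also holds for randomized algorithms and an oblivious adversary.
\end{theorem}

The bound in the first case is attained by alternation~\cite{TZ,Zhang}, though not by every filter: for $h=1$ the regret is at most $0$. Here are some examples.
\[
\begin{array}{l|c|l|c}
h & \nu & \text{zeros on the unit circle} & \alpha(h)\\ \hline
z^k,\ k\ge1 & k & \text{none} & 1/2\\
(1-\theta)+\theta z,\ \theta>1/2 & 1 & \text{none} & 1/2\\
(1+z)/2 & 0 & \text{one, simple} & 0\\
(1+z+\dots+z^k)/(k+1) & 0 & k,\ \text{all simple} & 0\\
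(1+z)^2/4 & 0 & \text{one, of order }2 & 1/3\\
(1+z)^3/8 & 0 & \text{one, of order }3 & 2/5\\
z^{-1}(1+z)^4/16 & -1 & \text{one, of order }4 & 1/5
\end{array}
\]
Regret stays bounded when a decision is charged equally for one known loss and a hundred unknown ones. Yet it grows like $\sqrt T$ for the weights $(0.49,0.51)$.

For integers $j,r\ge1$, the filter $z^{1-r}((1+z)/2)^{j+2r-1}$ has exponent $j/(2j+2r-1)$, and every $\alpha(m,r)$ has this form. Hence \emph{the exponents in $(0,1/2)$ are exactly the rationals with odd denominator}. The argument principle also turns Theorem~\ref{thm:main} into an exact threshold for lookahead.

\begin{corollary}[Lookahead needed for bounded regret]
Let $h=z^{-w}p$, where $p$ is a filter without negative powers, $p(1)=1$, and $p$ has $n_0$ zeros in the open unit disc, counted with multiplicity. The minimax regret is $o(\sqrt T)$ if and only if $w\ge n_0$. It is bounded in $T$ if and only if $w\ge n_0+\sum_\zeta\lfloor m_\zeta/2\rfloor$.
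\end{corollary}

Section~\ref{sec:consequences} gives two more consequences. The upper bounds extend to convex losses when the weights are nonnegative. Also, \emph{standard} regret is bounded whenever the losses miss one known frequency.

\subsubsection{Alternation with more than two players}

Consider a game with $n\ge2$ players and losses $u_i\in[-1,1]$. In round $t$, player $i$ announces a mixed strategy $x^i_t$. A \emph{schedule} is the law of a random vector of offsets $\tau\in\{0,\dots,q\}^n$. It combines the announcements into profiles $x_{t+\tau}:=(x^j_{t+\tau_j})_{j\in[n]}$, and the regret of player $i$ is
\[
\Reg_i^T:=\max_a\sum_{t=1}^T\E_\tau\bigl[u_i(x_{t+\tau})-u_i(a,x^{-i}_{t+\tau})\bigr].
\]
By definition, playing $x_{t+\tau}$ for a uniform $t\in[T]$ and a random $\tau$ is a coarse correlated equilibrium (CCE) up to error $\max_i\Reg_i^T/T$. Alternation is the case in which two players move in order and $\tau$ is uniform on $\{(0,0),(1,0)\}$. It lets each player keep its regret bounded \emph{whatever the other does}.

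We extend this guarantee to any number of players when interactions are pairwise. A game is \emph{polymatrix} if $u_i(x)=\ip{x^i}{\sum_{j\ne i}A_{ij}x^j}$ for some matrices $A_{ij}$.

\begin{theorem}[Polymatrix games]\label{thm:poly}
Consider a polymatrix game with at most $d$ actions per player. Moves are simultaneous, and player $i$ observes only $\sum_{j\ne i}A_{ij}x^j_t$ after round $t$. Each player can guarantee the following, whatever the others announce.
\begin{enumerate}
\item For an explicit schedule with $q=\lceil\log_2n\rceil$, $\Reg_i^T=O(\log^2n\,\log d)$ for all $T$. If all players do this, they reach an $O(\log^2n\log d/T)$-CCE after $T+q$ rounds.
\item For independent $\mathrm{Binomial}(q,1/2)$ offsets with $q\ge1$, $\Reg_i^T=O\bigl(T^{\frac1{2q+1}}\log^{\frac{2q}{2q+1}}d\bigr)$, with a constant that depends only on $q$.
\end{enumerate}
\end{theorem}

In the second case, $\Reg_i^T$ is the ordinary external regret of the players' moving averages. Once three-way interactions are allowed, nothing of this kind is possible.

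\begin{theorem}[No alternation for general games]\label{thm:three}
Let $n\ge3$ and fix any schedule. In each round, let the players move in the order $1,\dots,n$ and see all earlier announcements. Then for every player $i$, with at most one exception, there is a finite game in which the other players can force $\E[\Reg_i^T]=\Omega(\sqrt T)$ against any algorithm.
\end{theorem}

The same conclusion follows for simultaneous moves, where the players know less.

\subsection{Further related works}

Bounds of order $\sqrt T$, up to logarithms, are known for delayed feedback~\cite{WO}, losses with memory~\cite{AHM}, and online control~\cite{ABHKS}. For linear-quadratic control, Yu et al.~\cite{Yu} obtain constant dynamic regret from $O(\log T)$ steps of lookahead. We treat linear costs and a fixed comparator, for which the threshold is finite. Classification theorems for finite partial monitoring~\cite{BFPRS} and feedback graphs~\cite{ACDK} vary what the learner observes, and they yield finitely many exponents. To our knowledge, the dependence of regret on the charging rule has not been classified before.

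Recent work obtains constant standard regret in general games with many players; see Ha and Luo~\cite{HL} and the references there. Nan and Kroer~\cite{NK} prove logarithmic regret for unmodified alternating mirror descent in zero-sum games. These fast rates concern self-play, so they do not conflict with Theorem~\ref{thm:three}.

Two ingredients of our algorithm come from~\cite{TZ,Zhang}: a tilt that depends on the latest loss, and a quadratic correction to the exponential weights. The link between bounded regret and passivity in continuous time appears in~\cite{CP}, and Abdelraouf and Shamma~\cite{AS} compare learning dynamics by their frequency response. The count $\lfloor m/2\rfloor$ was suggested by the Krein--Langer theory of generalized zeros~\cite{Langer}, although we use no result from it.

\section{Constant regret for all-pass alternation}\label{sec:core}

\paragraph{Notation.}
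A filter $g$ acts on sequences by $(gx)_t=\sum_kg_kx_{t-k}$, so multiplying filters composes their actions. It is \emph{causal} if $g_k=0$ for $k<0$, that is, if it is analytic near the closed unit disc. Write $g^*(z)=g(1/z)$, $\|g\|=\sum_k|g_k|$, and $\pair{c}{x}=\sum_t\ip{c_t}{x_t}$. For summable $c$ and bounded $x$, we have $\pair{c}{gx}=\pair{g^*c}{x}$ and $\sum_t(gc)_t=g(1)\sum_tc_t$. The learner's total loss is $\pair{c}{hx}$.

This section treats the filters
\begin{equation}\label{eq:H}
H=ff^*\,\frac{1+B}{2},\qquad f\text{ and }B\text{ causal},\quad f(1)=B(1)=1,\quad |B(z)|=1\text{ for }|z|=1.
\end{equation}
Such a $B$ is called \emph{all-pass}. Alternation is $f=1$ and $B=z$. All our upper bounds reduce to this family.

\subsection{The pair Hedge algorithm}

Put $a=fB$, and fix $A\ge2$ and $\Lambda\ge1$ such that
\begin{equation}\label{eq:AL}
\sum_k|f_k|e^{k/\Lambda}\le A,\qquad \sum_k|a_k|e^{k/\Lambda}\le A.
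\end{equation}
For $b\in\R^d$, define two functions on ordered pairs $(i,j)\in[d]^2$:
\[
\bar b(i,j)=\frac{b_i+b_j}{2},\qquad \hat b(i,j)=\frac{b_i-b_j}{2}.
\]
The algorithm runs exponential weights over pairs. Each pair leans slightly toward its member with the smaller latest loss. We will see that this earns a quadratic bonus, which pays for the entire stability cost of the weights. Below, $\mathbf 1_i$ is the $i$th vertex of $\Delta_d$.

\begin{algorithm}[H]
\caption{Pair Hedge}\label{alg:pair}
\begin{algorithmic}[1]
\State Given $0<\eta\le1/(9A^2\Lambda)$, set $\lambda=9A\Lambda\eta$. For $t\le0$, let $\pi_t$ and $x_t$ be uniform.
\For{$t=1,2,\dots$}
\State Observe $c_t$. Compute $u_t=(fc)_t$, $v_t=(ac)_t$ and $e_t=(u_t+v_t)/2$.
\State Set $\ell_t=\bar e_t+\frac\lambda4(\hat u_t^2-\hat v_t^2)$ and $\pi_t\propto\exp(-\eta\sum_{s\le t}\ell_s)$ on $[d]^2$.
\State Play $x_t=\E_{(i,j)\sim\pi_t}\bigl[\frac{1-\lambda\hat c_t(i,j)}2\,\mathbf 1_i+\frac{1+\lambda\hat c_t(i,j)}2\,\mathbf 1_j\bigr]$.
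\EndFor
\end{algorithmic}
\end{algorithm}

Since $\lambda\le1/A\le1/2$, we have $x_t\in\Delta_d$.

\begin{theorem}[Constant regret with slow movement]\label{thm:core}
Let $c_t\in[-1,1]^d$ be a summable sequence that vanishes for $t\le0$. Algorithm~\ref{alg:pair} satisfies
\[
\pair{c}{Hx}-\min_i\sum_tc_{t,i}\le\frac{2\log d}{\eta}.
\]
Moreover, $|\log(x_{t,i}/x_{t-1,i})|\le K\eta$ for all $t$ and $i$, where $K=29A\Lambda$.
\end{theorem}

\subsection{A potential proof of $O(\log d)$ regret}

Let $\sigma_t^2=\E_{\pi_t}[\hat e_t^2]$ and $\psi_{t,k}=\bar e_t-\lambda\hat c_{t-k}\hat e_t$. All coordinates of $u_t,v_t,e_t$ lie in $[-A,A]$, and
\begin{equation}\label{eq:ell}
\ell_t=\bar e_t+\lambda\hat e_t\,\frac{\hat u_t-\hat v_t}{2}.
\end{equation}
Hence both $\ell_t$ and $\psi_{t,k}$ are within $|\hat e_t|$ of $\bar e_t$. In particular, $|\ell_t|\le|\bar e_t|+|\hat e_t|\le A$.

The first lemma uses the all-pass property to show that $\pi_t$ is nearly a product measure. Disagreement within pairs then controls the variance across pairs.

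\begin{lemma}[Variance bound]\label{lem:var}
If $\psi:[d]^2\to\R$ satisfies $|\psi-\bar e_t|\le|\hat e_t|$, then $\Var_{\pi_t}(\psi)\le9\sigma_t^2$.
\end{lemma}

\begin{proof}
Fix a pair and let $Z_t=\sum_{s\le t}(\hat u_s^2-\hat v_s^2)$. Let $c^\circ$ be the scalar sequence $\hat c$ with all terms after time $t$ replaced by zero. Since $|f|=|a|$ on the unit circle, Parseval's identity shows that $fc^\circ$ and $ac^\circ$ have the same sum of squares. Up to time $t$ these sequences equal $\hat u$ and $\hat v$. At time $t+k$, each has absolute value at most $Ae^{-k/\Lambda}$. Therefore
\[
|Z_t|\le A^2\sum_{k\ge1}e^{-2k/\Lambda}\le A^2\Lambda/2.
\]
Define $p\in\Delta_d$ by $p_i\propto\exp(-\frac\eta2\sum_{s\le t}e_{s,i})$. Then $\pi_t\propto(p\otimes p)\exp(-\eta\lambda Z_t/4)$, and $\eta\lambda|Z_t|/4\le1/144$. So the density of $\pi_t$ with respect to $p\otimes p$ lies in $[1/2,2]$. It follows that
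\[
\Var_{\pi_t}(\bar e_t)\le2\Var_{p\otimes p}(\bar e_t)=2\,\E_{p\otimes p}[\hat e_t^2]\le4\sigma_t^2.
\]
The triangle inequality bounds the standard deviation of $\psi$ by $2\sigma_t+\sigma_t$.
\end{proof}

\begin{lemma}[Cost of old weights]\label{lem:old}
We have $\sum_t\sum_{k\ge0}|a_k|\,\bigl|\E_{\pi_{t-k}}[\psi_{t,k}]-\E_{\pi_t}[\psi_{t,k}]\bigr|\le\lambda\sum_t\sigma_t^2$.
\end{lemma}

\begin{proof}
Extend the weights to real times by $\pi_\theta\propto\pi_{s-1}\exp(-\eta(\theta-s+1)\ell_s)$ for $\theta\in[s-1,s]$. On this interval,
\[
\Bigl|\frac{\mathrm d}{\mathrm d\theta}\log\pi_\theta\Bigr|\le2A\eta\le\frac1{2\Lambda},
\qquad
\frac{\mathrm d}{\mathrm d\theta}\E_{\pi_\theta}[\psi]=-\eta\Cov_{\pi_\theta}(\ell_s,\psi).
\]
By the first bound, the variance of a fixed function changes by a factor of at most $e^{k/(2\Lambda)}$ as $\theta$ ranges over $[t-k,t]$. Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality then give
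\[
\bigl|\E_{\pi_{t-k}}[\psi_{t,k}]-\E_{\pi_t}[\psi_{t,k}]\bigr|\le9\eta e^{k/(2\Lambda)}\sum_{s=t-k+1}^t\sigma_s\sigma_t.
\]
We have $\sum_t\sum_{s=t-k+1}^t\sigma_s\sigma_t\le k\sum_t\sigma_t^2$ and $k\le\Lambda e^{k/(2\Lambda)}$. By~\eqref{eq:AL}, the total is at most $9\eta\Lambda A\sum_t\sigma_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
All series below converge absolutely because $c$ is summable. From $BB^*=1$ we get $H^*=a^*(f+a)/2$, so $H^*c=a^*e$. Thus
\[
\pair{c}{Hx}=\pair{e}{ax}=\sum_t\sum_{k\ge0}a_k\,\E_{\pi_{t-k}}[\psi_{t,k}].
\]
By $a(1)=1$ and~\eqref{eq:ell}, we have $\sum_ka_k\psi_{t,k}=\bar e_t-\lambda\hat v_t\hat e_t=\ell_t-\lambda\hat e_t^2$. The last term is the bonus. Replacing $\pi_{t-k}$ by $\pi_t$ through Lemma~\ref{lem:old} yields
\[
\pair{c}{Hx}\le\sum_t\bigl(\E_{\pi_t}[\ell_t]-\lambda\sigma_t^2\bigr)+\lambda\sum_t\sigma_t^2=\sum_t\E_{\pi_t}[\ell_t].
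\]
Consider the potential $\Phi_t=\log\sum_{i,j}\exp(-\eta\sum_{s\le t}\ell_s(i,j))$, with $\Phi_0=2\log d$. Jensen's inequality gives $\Phi_{t-1}-\Phi_t=\log\E_{\pi_t}[e^{\eta\ell_t}]\ge\eta\E_{\pi_t}[\ell_t]$. For every $i$, the diagonal pair $(i,i)$ gives
\[
\lim_{t\to\infty}\Phi_t\ge-\eta\sum_te_{t,i}=-\eta\sum_tc_{t,i}.
\]
Telescoping proves the regret bound.

In one round, each weight $\pi_t(i,j)$ changes by a factor of at most $e^{2A\eta}$. Each tilt changes by a factor of at most $(1+\lambda)/(1-\lambda)\le e^{3\lambda}$. Since $2A\eta+3\lambda\le K\eta$, the second claim follows.
\end{proof}

\section{Regret bounds for general filters}\label{sec:upper}

In this section and the next, implicit constants depend only on $h$, and $\alpha=\alpha(h)$. We begin with the classical Wiener--Hopf factorization. Define
\[
P_\zeta(z)=\frac{\zeta-z}{\zeta-1},\qquad P=\prod_\zeta P_\zeta^{m_\zeta},\qquad M=\sum_\zeta m_\zeta.
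\]
The zeros and their orders are invariant under conjugation, and $P_\zeta(1/z)=z^{-1}P_{\bar\zeta}(z)$. So $P$ is a real polynomial with $P(1)=1$ and $P^*=z^{-M}P$.

\begin{lemma}[Factorization]\label{lem:factor}
There are causal filters $U,V$ with causal inverses such that $U(1)=V(1)=1$ and $h=z^\nu PUV^*$.
\end{lemma}

\begin{proof}
Near the unit circle, $h/(z^\nu P)$ is analytic, has no zeros, and has winding number $0$. It therefore has an analytic logarithm that vanishes at $1$. By uniqueness of this logarithm, its Laurent coefficients are real. Split it as $g_++g_-^*$ with $g_\pm$ causal and $g_\pm(1)=0$. Take $U=e^{g_+}$ and $V=e^{g_-}$.
\end{proof}

\subsection{Simulating all-pass alternation}

Suppose that $w:=-\nu\ge0$. We will pass the output of Algorithm~\ref{alg:pair} through a causal filter so that the learner is charged almost as in~\eqref{eq:H}. This requires $H$ to vanish wherever $h$ does on the unit circle. The factor $1+B$ supplies one zero at each $\zeta$. Each unit of $w$ supplies two more at a single point through $ff^*$. We create any remaining zeros with a narrow notch filter, at a cost in regret.

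For each $\zeta$, let $k_\zeta$ be the number of its entries in the list of Definition~\ref{def:exponent} that are strictly larger than $\alpha$. Then $\sum_\zeta k_\zeta\le w$. Put $j_\zeta=\max\{0,m_\zeta-2k_\zeta-1\}$, and call $\zeta$ \emph{unmatched} if $j_\zeta\ge1$. Since $\alpha(m,r)$ decreases in $r$, an unmatched zero satisfies
\begin{equation}\label{eq:unmatched}
\frac{j_\zeta}{m_\zeta+j_\zeta}=\alpha(m_\zeta,k_\zeta+1)\le\alpha,
\qquad\text{that is,}\qquad \frac{m_\zeta}{j_\zeta}\ge\frac{1-\alpha}{\alpha}.
\end{equation}
There are no unmatched zeros when $\alpha=0$. Define
\[
f=\prod_\zeta P_\zeta^{k_\zeta},\qquad \Sigma(z)=\sum_\zeta\frac{\zeta+z}{\zeta-z},\qquad B=\frac{1-\Sigma}{1+\Sigma}.
\]
These functions have real coefficients. Away from its poles, $\Sigma$ has nonnegative real part in the disc and is purely imaginary on the circle. In particular $\Sigma(1)=0$. So the rational function $B$ is bounded by $1$ in the disc, is causal and all-pass, and has $B(1)=1$. Also, $(1+B)/2=1/(1+\Sigma)$ vanishes at each $\zeta$.

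Let $H$ be given by~\eqref{eq:H}. Then $z^wH=z^{w-\deg f}f^2(1+B)/2$ is causal and has a zero of order $2k_\zeta+1$ at each $\zeta$.

For $\varepsilon>0$ and a causal $g$, possibly with complex coefficients, put $\|g\|_\varepsilon=\sum_k|g_k|e^{\varepsilon k/2}$. This norm is submultiplicative, and for a fixed $g$ it stays bounded as $\varepsilon\to0$.

\begin{lemma}[Notch filter]\label{lem:notch}
For every sufficiently small $\varepsilon>0$, there are causal filters $N$ and $G$ with $N(1)=G(1)=1$ and $z^{-w}PUG=HN$ such that
\[
\Bigl\|\frac{G-1}{1-z}\Bigr\|_\varepsilon=O(1/\varepsilon),
\qquad
\Bigl\|\frac{H(N-1)}{1-z}\Bigr\|=O\Bigl(\sum_{\zeta\ \mathrm{unmatched}}\varepsilon^{m_\zeta/j_\zeta-1}\Bigr).
\]
\end{lemma}

\begin{proof}
For each unmatched $\zeta$, let $\delta_\zeta=\varepsilon^{1/j_\zeta}\in[\varepsilon,1/2]$, and define
\[
s_\zeta=1-\frac z\zeta,\qquad
y_\zeta=\frac{\delta_\zeta}{1-(1-\delta_\zeta)z/\zeta},\qquad
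N_\zeta=\Bigl(1-\frac{1-z}{1-\zeta}\,y_\zeta^{2k_\zeta+1}\Bigr)^{j_\zeta}.
\]
Drop the subscript for a moment. Since $(1-\delta)e^{\delta/2}\le1-\delta/2$, we have $\|y\|_\varepsilon\le2$. The identity $(1-\delta)sy=\delta(1-y)$ then gives
\begin{equation}\label{eq:resonator}
\|sy\|_\varepsilon\le6\delta,\qquad \|(1-y)/s\|_\varepsilon\le2/\delta.
\end{equation}
With $b=(1-z)/(1-\zeta)$, the ratio $(1-b)/s$ is constant, and
\[
\frac{1-by^{2k+1}}{s}=\frac{1-b}{s}+b\,(1+y+\dots+y^{2k})\,\frac{1-y}{s}.
\]
This is a causal filter of norm $O(1/\delta)$. Hence, for $0\le i\le j_\zeta$, the filter $N_\zeta/s_\zeta^i$ is causal and
\begin{equation}\label{eq:Nz}
\|N_\zeta/s_\zeta^i\|_\varepsilon=O(\delta_\zeta^{-i}).
\end{equation}

Let $N=\prod N_\zeta$, which has real coefficients by conjugation symmetry. Expanding the product shows that
\begin{equation}\label{eq:N-1}
\frac{N-1}{1-z}=\sum_{\zeta\ \mathrm{unmatched}}y_\zeta^{2k_\zeta+1}g_\zeta,\qquad \|g_\zeta\|_\varepsilon=O(1).
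\end{equation}
Each $H/s_\zeta^{2k_\zeta+1}$ is a fixed filter. So~\eqref{eq:resonator} bounds $\|H(N-1)/(1-z)\|$ by $O(\sum\delta_\zeta^{2k_\zeta+1})$. This is the second estimate, because $2k_\zeta+1=m_\zeta-j_\zeta$.

Set $G=z^wHN/(PU)$, and write $z^wH/(PU)=1+(1-z)R$. The function $R$ does not depend on $\varepsilon$. It is analytic near the closed disc except for poles of order at most $j_\zeta$ at the unmatched zeros. Thus $R$ is a causal filter plus a linear combination of the functions $s_\zeta^{-i}$ with $i\le j_\zeta$. By~\eqref{eq:Nz}, $NR$ is causal and $\|NR\|_\varepsilon=O(1/\varepsilon)$. The first estimate now follows from~\eqref{eq:N-1} and
\[
\frac{G-1}{1-z}=\frac{N-1}{1-z}+NR. \qedhere
\]
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}

\begin{proof}
Assume first that $\nu\le0$. Run Algorithm~\ref{alg:pair} with the above $f$ and $B$ on the sequence $c'=Vc/\|V\|$, and call its output $x'$. The sequence $c'$ can be computed online, has entries in $[-1,1]$, and satisfies $\sum_t\|c'_t\|_\infty\le T$. Use $\eta=\kappa\varepsilon$ for a small constant $\kappa>0$, and play $x=Gx'$.

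\emph{Feasibility.} The coordinates of $x_t$ sum to $G(1)=1$. If $K\eta\le\varepsilon/2$, Theorem~\ref{thm:core} gives
\[
|x'_{t-k,i}-x'_{t-k-1,i}|\le2K\eta\,e^{\varepsilon k/2}x'_{t,i}\qquad(k\ge0).
\]
Since $x-x'=\frac{G-1}{1-z}(1-z)x'$, Lemma~\ref{lem:notch} yields $|x_{t,i}-x'_{t,i}|\le O(\kappa)\,x'_{t,i}$. For small $\kappa$, this shows that $x_t\in\Delta_d$.

\emph{Regret.} We have $hx=V^*HNx'$ and $\sum_tc_t=\|V\|\sum_tc'_t$. Therefore
\[
\frac{\Reg_h^T}{\|V\|}=\Bigl(\pair{c'}{Hx'}-\min_i\sum_tc'_{t,i}\Bigr)+\pair{c'}{\tfrac{H(N-1)}{1-z}(1-z)x'}.
\]
The first term is at most $2\log d/\eta$. If $\alpha=0$, then $N=1$, and a constant $\varepsilon$ gives regret $O(\log d)$. Otherwise, combine $\|x'_t-x'_{t-1}\|_1\le2K\eta$ with Lemma~\ref{lem:notch} and~\eqref{eq:unmatched} to get
\[
\Reg_h^T=O\Bigl(\frac{\log d}{\varepsilon}+T\varepsilon^{(1-\alpha)/\alpha}\Bigr).
\]
Take $\varepsilon$ to be a small multiple of $(\log d/T)^\alpha$.

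If $\nu>0$, play Algorithm~\ref{alg:pair} with $f=B=1$. Writing $hx=x+\frac{h-1}{1-z}(1-z)x$ gives regret $O(\log d/\eta+\eta T)$, which is $O(\sqrt{T\log d})$ after tuning $\eta$.
\end{proof}

For $T\le C\log d$, the same upper bounds follow from $\Reg_h^T=O(T)$.

\subsection{Convex losses and missing frequencies}\label{sec:consequences}

\begin{corollary}[Convex losses]
Let $h$ have nonnegative coefficients, and let $\mathcal X\subseteq\R^k$ be compact and convex. For convex losses $F_t:\mathcal X\to[-1,1]$, the learner can ensure
\[
\sum_{t=1}^T\sum_sh_{t-s}F_t(x_s)-\inf_{x\in\mathcal X}\sum_{t=1}^TF_t(x)=O\bigl(T^\alpha(k\log(3kT))^{1-\alpha}\bigr).
\]
\end{corollary}

\begin{proof}
Work in the affine hull of $\mathcal X$. By John's theorem, we may assume that $\mathcal X$ lies between the centered balls of radii $1$ and $k$. Use a $(1/T)$-net of $\mathcal X$, of size at most $(3kT)^k$, as the set of experts. Playing the barycenter of the experts' distribution does not increase any loss. For $x\in\mathcal X$, a net point closest to $(1-1/T)x$ has the form $(1-1/T)x+y/T$ with $y\in\mathcal X$. Its total loss exceeds that of $x$ by at most $2$.
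\end{proof}

\begin{corollary}[One missing frequency]
Fix $\omega\in(0,\pi)$ and $W>0$. Suppose that the losses $g_t\in\R^d$ satisfy $\|\sum_{s=1}^te^{\mathrm i\omega s}g_s\|_\infty\le W$ for all $t$. A learner who knows $\omega$ and $W$ can achieve standard regret $O_\omega(W\log d)$.
\end{corollary}

\begin{proof}
Put $c_t=W^{-1}\sum_{s\le t}\sin(\omega(t-s+1))g_s\in[-1,1]^d$. Then
\[
g_t=\frac{W}{\sin\omega}\,(c_t-2\cos\omega\;c_{t-1}+c_{t-2}).
\]
Up to boundary terms of size $O_\omega(W)$, the standard regret for $g$ is $W(2-2\cos\omega)/\sin\omega$ times the filtered regret for $c$ with $h=(z-2\cos\omega+z^{-1})/(2-2\cos\omega)$. This filter has $\nu=-1$ and simple zeros, so $\alpha(h)=0$.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

\paragraph{Proof overview.}
Consider $h=(1+z)^2/4$ and scalar losses. If $c_{t-1}+c_t=\pm\sigma$ with independent signs, then every decision has expected loss zero, while the best expert gains about $\sigma\sqrt T$. However, $(-1)^tc_t$ is then a random walk and leaves $[-1,1]$. The adversary therefore damps it smoothly over $n\approx\sigma^{-2}$ rounds. Because the zero at $-1$ is double, the learner can profit only from the second difference of the damping, which is about $n^{-2}$ per round. Maximizing $\sqrt{T/n}-T/n^2$ gives order $T^{1/3}$.

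The general construction uses a separate damping scale for each zero. It also switches the noise off when needed to keep the losses bounded. Put $D=M+\nu$.

\subsection{A scalar loss sequence that is hard to predict}

\begin{lemma}\label{lem:scalar}
Suppose $\alpha>0$. Let $(\epsilon_t)$ be independent uniform signs, with natural filtration $(\F_t)$. For every sufficiently large integer $L$, there is an adapted sequence $\gamma_t\in[-1,1]$, vanishing outside $[L]$, such that
\[
\E\Bigl|\sum_t\gamma_t\Bigr|-\|U\|\sum_s\E\bigl|\E[(P\gamma)_{s+D}\mid\F_s]\bigr|=\Omega(L^\alpha).
\]
\end{lemma}

\begin{proof}
If $\nu>0$, take $\gamma_t=\epsilon_t$ on $[L]$. Since $D>\deg P$, all the conditional expectations vanish, and the first term is $\Omega(\sqrt L)$.

Now let $\nu\le0$. For each $\zeta$, let $r_\zeta$ be the number of its entries in the list that are at least $\alpha$. Then $\sum_\zeta r_\zeta\ge1-\nu$. The polynomials $Q=\prod_\zeta P_\zeta^{r_\zeta}$ and $S=P/Q$ are real, with $S(1)=1$ and $\deg S\le D-1$. In the rest of the proof, $\zeta$ ranges over the zeros with $r_\zeta\ge1$.

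\emph{The damped filter.} By partial fractions, the $t$th Taylor coefficient of $1/Q$ is $\sum_\zeta p_\zeta(t)\zeta^{-t}$, where $p_\zeta$ is a polynomial of degree less than $r_\zeta$. Fix a smooth real function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a constant $\Gamma\ge1$ chosen below, define
\[
n_\zeta=\bigl\lceil(\Gamma L)^{1/(2m_\zeta-2r_\zeta+1)}\bigr\rceil,\qquad
\tilde p_\zeta(t)=p_\zeta(t)\chi(t/n_\zeta),\qquad
\varphi_t=\sum_\zeta\tilde p_\zeta(t)\zeta^{-t}\quad(t\ge0).
\]
This defines a real causal filter $\varphi$ with finite support. By the Leibniz rule, the $i$th derivative of $\tilde p_\zeta$ on $[0,\infty)$ is $O(n_\zeta^{r_\zeta-1-i})$ for $0\le i\le m_\zeta$. Since $2m_\zeta-2r_\zeta+1\ge3$, for large $L$ we have $M\le n_\zeta$ and $2n_\zeta+M\le L/2$.

Write $P\varphi=S+\rho$. Then $\rho$ is obtained by applying $P$ to each sequence $(\tilde p_\zeta(t)-p_\zeta(t))\zeta^{-t}$ and summing. On a sequence $b(t)\zeta^{-t}$, the factor $1-z/\zeta$ replaces $b(t)$ by $b(t)-b(t-1)$. Hence $P$ annihilates $p_\zeta(t)\zeta^{-t}$. The contribution of $\zeta$ to $\rho$ is thus supported on $(n_\zeta,2n_\zeta+M]$, and its entries are $O(n_\zeta^{r_\zeta-1-m_\zeta})$. Consequently,
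\begin{equation}\label{eq:rho}
\Bigl(\sum_k\rho_k^2\Bigr)^{1/2}=O\bigl((\Gamma L)^{-1/2}\bigr),
\qquad
\|\rho\|=O\Bigl(\sum_\zeta n_\zeta^{r_\zeta-m_\zeta}\Bigr),
\end{equation}
with constants independent of $\Gamma$. In particular, $\varphi(1)=1+\rho(1)\ge1/2$ for large $L$.

\emph{The gated noise.} Let $\sigma=\kappa L^{\alpha-1/2}$, where $\kappa>0$ is small in terms of $h$ and $\Gamma$. We have
\[
\frac12-\frac{r_\zeta-1/2}{2m_\zeta-2r_\zeta+1}=\alpha(m_\zeta,r_\zeta)\ge\alpha,
\]
and therefore
\begin{equation}\label{eq:small}
\sigma n_\zeta^{r_\zeta-1/2}=O(\kappa\sqrt\Gamma).
\end{equation}
For $1\le t\le L/2$, define successively
\[
Y_t=\sup_{t'\ge t}\Bigl|\sum_{s<t}\varphi_{t'-s}\xi_s\Bigr|,
\qquad
\xi_t=\sigma\epsilon_t\,\mathbf 1\{Y_t\le1/2\}.
\]
Put $\xi_t=0$ for all other $t$, and let $\gamma=\varphi\xi$. The $\xi_t$ are martingale differences, and $\gamma$ is adapted and supported on $[L]$. If $t$ is the last time up to $t'$ with $\xi_t\ne0$, then $|\gamma_{t'}|\le Y_t+\sigma\max_k|\varphi_k|\le1$ by~\eqref{eq:small}. If there is no such time, then $\gamma_{t'}=0$.

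\emph{Gain of the comparator.} For each $\zeta$, the function $t'\mapsto\sum_{s<t}\tilde p_\zeta(t'-s)\zeta^s\xi_s$ vanishes for $t'\ge t+2n_\zeta$. Its largest modulus over $t'\ge t$ is therefore at most the sum of the moduli of $2n_\zeta$ increments. By orthogonality of martingale differences, each increment has $L^2$ norm $O(\sigma n_\zeta^{r_\zeta-3/2})$. Thus $\E Y_t=O(\sum_\zeta\sigma n_\zeta^{r_\zeta-1/2})\le1/4$ for small $\kappa$, and $\Pr(Y_t\le1/2)\ge1/2$.

So $X=\sum_t\xi_t$ satisfies $\E X^2\ge\sigma^2\lfloor L/2\rfloor/2$. Azuma's inequality gives $\E X^4=O(\sigma^4L^2)$. By H\"older's inequality, for an absolute constant $c_0>0$,
\[
\E\Bigl|\sum_t\gamma_t\Bigr|=\varphi(1)\,\E|X|\ge\frac{(\E X^2)^{3/2}}{2(\E X^4)^{1/2}}\ge c_0\sigma\sqrt L.
\]

\emph{Gain of the learner.} We have $P\gamma=S\xi+\rho\xi$. Since $\deg S\le D-1$, the term $(S\xi)_{s+D}$ has mean zero given $\F_s$. The sequence $\rho\xi$ is supported on $[L]$, and each entry has $L^2$ norm $O(\sigma(\Gamma L)^{-1/2})$ by~\eqref{eq:rho}. So the subtracted term in the lemma is $O(\sigma\sqrt{L/\Gamma})$. Choose $\Gamma$ to make it at most $c_0\sigma\sqrt L/2$, then choose $\kappa$, and then take $L$ large. Since $\sigma\sqrt L=\kappa L^\alpha$, the lemma follows.
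\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

\begin{proof}
We use the standard device of revealing one bit of the best expert per phase, as in~\cite{BPS}. Let $J=\lfloor\log_2d\rfloor$ and $L=\lfloor T/J\rfloor$. Give each expert $i$ a label $b(i)\in\{\pm1\}^J$, using every label. Place independent copies $\gamma^1,\dots,\gamma^J$ of the sequence from Lemma~\ref{lem:scalar} on consecutive blocks of length $L$. Set $c'_{t,i}=\sum_lb_l(i)\gamma^l_t\in[-1,1]$. Then
\[
-\min_i\sum_tc'_{t,i}=\sum_l\Bigl|\sum_t\gamma^l_t\Bigr|.
\]

The adversary plays $c=V^{-1}c'/\|V^{-1}\|$, truncated after round $T$. The discarded terms have total $\ell_\infty$ norm $O(1)$, since $V^{-1}$ decays exponentially. Fix the learner's random seed and put $x'=Ux$. Both $U$ and $V^{-1}$ are causal, so $x'_s$ depends only on the signs drawn up to time $s$. Also, $\|x'_s\|_1\le\|U\|$. Lemma~\ref{lem:factor} and $(z^\nu P)^*=z^{-D}P$ give
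\[
\|V^{-1}\|\Reg_h^T\ge\sum_s\ip{(Pc')_{s+D}}{x'_s}+\sum_l\Bigl|\sum_t\gamma^l_t\Bigr|-O(1).
\]
Condition the $s$th summand on the signs up to time $s$. Its expectation is at least
\[
-\|U\|\sum_l\E\bigl|\E[(P\gamma^l)_{s+D}\mid\F_s]\bigr|.
\]
The blocks are independent, so Lemma~\ref{lem:scalar} applies to each of them. Hence $\E[\Reg_h^T]\ge\Omega(JL^\alpha)-O(1)$. This is $\Omega(T^\alpha\log^{1-\alpha}d)$ once $T/\log d$ is large enough.
\end{proof}

\section{Alternation in multiplayer games}\label{sec:games}

The winding number explains why equal weights matter for two players. Suppose they move in the order $\dots,y_s,x_s,y_{s+1},\dots$, and the profile $(x_s,y_t)$ has weight $h_{t-s}$. Then the two players face the filters $h$ and $zh^*$, whose winding numbers are $\nu$ and $1-\nu-M$. If $h$ has no zero on the unit circle, one of these is positive. So both players can beat $\sqrt T$ against an adversary only if the weights cancel some frequency exactly.

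\subsection{A schedule for polymatrix games}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Suppose that $g(z)=\E[z^{\tau_j-\tau_i}]$ is the same for all $i\ne j$. Fix player $i$ and an action $a$, and put $c_t=\sum_{j\ne i}A_{ij}x^j_t\in[-1,1]^d$. For each $\tau$, reindex the sum defining $\Reg_i^T$ by $s=t+\tau_i$, and keep only the terms with $q<s\le T-q$. This changes the sum by $O(q)$. Because the game is polymatrix, the expectation over $\tau$ of the $s$th term is
\[
\sum_kg_k\ip{c_{s+k}}{x^i_s-\mathbf 1_a}.
\]
The announcement $x^i_s$ may depend on $c_1,\dots,c_{s-1}$, so it plays the role of $x_{s-1}$. Hence $\Reg_i^T\le\Reg_h^T+O(q)$ for $h=zg$.

For the first claim, give the players distinct, uniformly random strings from $\{0,1\}^q$. Let $\tau_i$ be the number of ones in the string of player $i$. With $y=(z+z^{-1})/2$,
\[
g(z)=\frac{(1+z)^q(1+z^{-1})^q-2^q}{2^q(2^q-1)}=\frac{(1+y)^q-1}{2^q-1}
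=y\cdot\frac{\sum_{l=0}^{q-1}(1+y)^l}{2^q-1}.
\]
On the unit circle, the last factor takes values in $(0,1]$, and it equals $1$ at $z=1$. By the Fej\'er--Riesz theorem, it equals $ff^*$ for a real polynomial $f$ of degree at most $q-1$ with $f(1)=1$. Parseval's identity gives $\sum_kf_k^2\le1$, so $\|f\|\le\sqrt q$.

Thus $h=ff^*(1+z^2)/2$ has the form~\eqref{eq:H} with $B=z^2$, and~\eqref{eq:AL} holds with $\Lambda=q+1$ and $A=3\sqrt q$. With $\eta=1/(9A^2\Lambda)$, Theorem~\ref{thm:core} gives $\Reg_h^T\le162\,q(q+1)\log d$.

For the second claim, $h=z^{1-q}((1+z)/2)^{2q}$. Its exponent is $\alpha(2q,q)=1/(2q+1)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{An $\Omega(\sqrt T)$ lower bound for general games}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
It suffices to treat $n=3$. Indeed, given two candidate exceptions, we may add any third player and make the rest irrelevant. We first derive a necessary condition for one player to escape the lower bound. We then show that two players cannot both meet it.

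\emph{One player.} Fix player $i$, with opponents $j$ and $k$. Define
\[
\theta_i=\max_{l\ne i}\bigl(\tau_l-\tau_i+\mathbf 1\{l>i\}\bigr),
\qquad
h_r(z)=\E\bigl[z^{\theta_i}\mathbf 1\{\tau_k-\tau_j=r\}\bigr]\quad(|r|\le q).
\]
The first round in which player $i$ has seen both opponents' entries of $x_{t+\tau}$ is $t+\tau_i+\theta_i$. Let $D_i$ be the largest value of $\theta_i$ on the support of the schedule.

Give player $i$ the actions $\pm1$. An opponent's action consists of a counter modulo $2q+1$ and one sign for each $r\in\{-q,\dots,q\}$. The opponents set their counters to the round number. From the two counters, the game recovers $r=\tau_k-\tau_j$, and hence which opponent moved later. The loss of player $i$ is its action times the $r$th sign of that opponent.

By mixing their signs, the opponents can implement any sequences $\gamma^r_t\in[-1,1]$, where $\gamma^r_t$ first becomes visible to player $i$ in round $t$. Unused signs are given mean zero. Let $x_s\in[-1,1]$ be the mean action of player $i$ in round $s$. Up to $O(1)$ boundary terms, its total loss is $\sum_r\pair{\gamma^r}{h_rx}$. The same formula holds for a fixed action.

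The functions $z^{D_i}h_r^*$ are polynomials. They do not all vanish at $0$, and they do not all vanish at $1$. Let $b_i$ be their greatest common divisor, normalized by $b_i(1)=1$. Then $b_i(0)\ne0$. By B\'ezout's identity, $\sum_r\beta_rz^{D_i}h_r^*=b_i$ for some real polynomials $\beta_r$. Given a sequence $\gamma_t\in[-1,1]$, the opponents can take $\gamma^r=\beta_r\gamma/C$ with $C=\max_r\|\beta_r\|$. By round $s$, this reveals only a function of $(\gamma_t)_{t\le s}$, and
\[
\sum_r\pair{\gamma^r}{h_rx}=\frac1C\pair{\gamma}{z^{D_i}b_i^*x}.
\]
The filter $z^{D_i}b_i^*$ has winding number at least $D_i-\deg b_i$. For $d=2$, the losses constructed in Section~\ref{sec:lower} have the form $(\gamma_t,-\gamma_t)$. So the opponents can force regret $\Omega(\sqrt T)$ unless
\begin{equation}\label{eq:escape}
\deg b_i\ge D_i.
\end{equation}

\emph{Two players.} Consider $W=\E[z_1^{\tau_1}z_2^{\tau_2}z_3^{\tau_3}]$ in the ring of Laurent polynomials modulo $z_1z_2z_3=1$. This is the ring of Laurent polynomials in any two of the variables. Eliminating $z_j$ gives $W=\E[z_i^{\tau_i-\tau_j}z_k^{\tau_k-\tau_j}]$. When $\tau_k-\tau_j=r$, the sum $\theta_i+\tau_i-\tau_j$ depends only on $r$. So the coefficient of $z_k^r$ in $W$ is a power of $z_i$ times $h_r^*(z_i)$. Hence $b_i(z_i)$ divides $W$, and this holds for each player.

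For distinct players $i$ and $k$, the polynomials $b_i(z_i)$ and $b_k(z_k)$ are coprime, so their product divides $W$. Define the \emph{width} of a nonzero Laurent polynomial as the largest minus the smallest value of $e-e'$ over its monomials $z_i^ez_k^{e'}$. Width is additive under multiplication. Therefore, with maxima over the support of the schedule,
\[
\deg b_i+\deg b_k\le\operatorname{width}(W)=\max(\tau_i-\tau_k)+\max(\tau_k-\tau_i)\le D_i+D_k-1.
\]
So~\eqref{eq:escape} holds for at most one player.
\end{proof}

\section{Conclusion}

The growth of the minimax regret under a time-invariant charging rule is determined by a winding number and by the orders of the zeros on the unit circle. Alternating regret is bounded because its filter has winding number zero and only a simple zero on the circle. The same mechanism gives bounded regret against arbitrary opponents in polymatrix games with any number of players. No schedule achieves this in general games with three or more.

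Two questions remain open. One is to classify periodic charging rules, which correspond to matrix-valued filters. The other is to find the optimal dependence on $n$ in Theorem~\ref{thm:poly}.

\end{document}
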